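# The Cost of an Unknown Error Covariance in Community Network Auto-Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the community network autoregression (CNAR) of Chen, Fan and Zhu, weighting by an estimated error covariance reduces the error in the community effects from $T^{-1/2}$ to $(NT)^{-1/2}$ when the errors are driven by a few pervasive factors. We determine how much of this gain survives under an arbitrary covariance. We study the stable Gaussian model with known communities, serially independent errors, no covariates and zero initial value. For every covariance matrix we prove a local minimax lower bound, in a loss weighted by the covariance of the community shocks. The bound is governed by the tail sum of the squared eigenvalues of the within-community covariance. For a fixed number of communities, a three-step least squares estimator that is told nothing about the covariance attains the bound, at the cost of a constant factor in $T$. We then compute minimax rates on classes where a known covariance would give the error $(NT)^{-1/2}$. With a fixed number of factors, exceeding the number of communities and of strength at least $s\ge1$, this error remains attainable if and only if $sT\gtrsim N$. For $N\ge T$, one weak factor can raise it to $N^{-1/4}T^{-3/4}$. With bounded average variance and no factor structure, the minimax error is of order $\{T\min(N,T)\}^{-1/2}$.

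**KEY WORDS:** Network autoregression; Feasible generalized least squares; Weak factors; Minimax lower bound; Random projection.

## 1 Introduction

Suppose that a response is recorded at each of the $N$ nodes of a network at times $t=1,\dots,T$, and that the nodes fall into $K$ communities. Let $y_t\in\mathbb R^N$ collect the responses, and let the orthonormal columns of $U\in\mathbb R^{N\times K}$ span the community indicators. Extending the network autoregression of Zhu et al. (2017), Chen, Fan and Zhu (2020) introduced the CNAR model. Without covariates it reads

$$y_t=UBU^\top y_{t-1}+\beta y_{t-1}+\varepsilon_t,\qquad \operatorname{cov}(\varepsilon_t)=\Sigma. \tag{1}$$

Here $B$ holds the community effects and $\beta$ is the momentum.

Their main finding concerns weighting. If $\Sigma$ has a fixed number of pervasive factors, least squares estimates $B$ with error $T^{-1/2}$. Their Theorem 4.4 gives the error $(NT)^{-1/2}$ after weighting by the covariance estimator of Fan, Liao and Mincheva (2013). Knowledge of $\Sigma$ therefore changes the rate in this model, and one may ask what rate is possible when $\Sigma$ is harder to learn. Some factors may be weak, their number may grow, or there may be no factor structure at all.

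Existing work does not settle this. Avarucci and Zaffaroni (2019) and Bai, Choi and Liao (2021) justify feasible weighting under factor or sparsity assumptions. Bai (2023) derives an efficiency bound for dynamic panels with a known number of factors, and Hayes and Levin (2025) prove minimax bounds for peer effects in a single cross-section. The closest work is that of Zhu (2019) and Armstrong, Weidner and Zeleneev (2023) on panel regression with weak factors. Zhu shows that the minimax rate for the slope does not depend on the factor strength. His regressor, however, has idiosyncratic variation of its own. The regressors of $B$ in (1) are constant within communities, and we reach the opposite conclusion.

In this article we give an explicit *attainable noise variance* $\kappa_r(\Sigma)$, which lies between the noise variances of oracle weighting and of no weighting. The setting is the stable Gaussian model of Section 2, with known $U$ and $y_0=0$. For fixed $K$ and every $\Sigma$, the local minimax value of a weighted squared error lies between constant multiples of $\kappa_{3T}/T$ and $\kappa_{\lfloor cT\rfloor}/T$. The lower bound applies to estimators that know everything about $\Sigma$ except its orientation in the space of within-community contrasts. The upper bound needs no knowledge of $\Sigma$ and no relation between $N$ and $T$.

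These bounds give the following minimax Frobenius errors for fixed $K$. Each line refers to covariances with bounded average variance and pervasive community shocks, for which oracle weighting has error $(NT)^{-1/2}$. Section 5 states the classes precisely.

| Further assumption on $\Sigma$ | Minimax error for $B$ |
|---|---|
| Fixed number $M>K$ of factors, of strength $\gtrsim N/T$ | $(NT)^{-1/2}$ |
| Fixed number $M>K$ of factors, of strength $\ge1$ | $(NT)^{-1/2}+N^{-1/4}T^{-3/4}$ |
| $j$th eigenvalue $\lesssim1+Nj^{-\alpha}$, with $\alpha>1$ | $(NT)^{-1/2}+N^{-1/4}T^{-3/4}+T^{-(1+\alpha)/2}$ |
| None | $(NT)^{-1/2}+T^{-1}$ |

Thus, on these classes, the rate of Chen, Fan and Zhu is optimal. Their requirement that factors have strength $N$ can be lowered to $N/T$, and no estimator can lower it further.

### 1.1 Notation and organization

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $Z^+$ for the pseudoinverse and $e_j$ for a coordinate vector. The orthogonal projection on a subspace $\mathcal T$ is $P_{\mathcal T}$, and $P_{\mathcal T}^\perp=I-P_{\mathcal T}$. Total variation distance is denoted by TV. Unless stated otherwise, the positive constants $c$ and $C$ depend only on the stability bound $\rho$ below, and may change from line to line.

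Section 2 defines the attainable noise variance and Section 3 describes the estimator. Section 4 states the two bounds, and Section 5 evaluates them on covariance classes. Section 6 discusses what remains open. Proofs are in the Appendix.

## 2 CNAR with an Arbitrary Error Covariance

### 2.1 Model and notations

We consider (1) with known $U$, with $n=N-K\ge1$, and with

$$\varepsilon_t\overset{iid}{\sim}N(0,\Sigma),\qquad \Sigma\succ0,\qquad \|B\|+|\beta|\le\rho<1,\qquad y_0=0 .$$

Fix a unit vector $p\in\mathbb R^K$. The target is $b=B^\top p$, so that $p=e_k$ selects the $k$th row of $B$. With $\Sigma_u=U^\top\Sigma U$, the loss is

$$L(\hat b,b)=(\hat b-b)^\top\Sigma_u(\hat b-b).$$

This is the mean squared error in the estimated spillover $b^\top U^\top\varepsilon$ of a fresh shock $\varepsilon$. If all eigenvalues of $\Sigma_u$ are of order $N$, then $L\asymp N\|\hat b-b\|^2$.

### 2.2 A reformulation through control variates

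Complete $U$ to an orthogonal matrix $(U,V)$. Put $x_t=U^\top y_t$, $v_t=V^\top y_t$, $\xi_t=U^\top\varepsilon_t$ and $w_t=V^\top\varepsilon_t$. Then

$$x_t=(B+\beta I)x_{t-1}+\xi_t,\qquad v_t=\beta v_{t-1}+w_t .$$

The within-community contrasts $v_t$ do not involve $B$, but they can cancel noise. For any $\pi\in\mathbb R^n$, the series $z_t=p^\top x_t-\pi^\top v_t$ satisfies

$$z_t=b^\top x_{t-1}+\beta z_{t-1}+\eta_t,\qquad \eta_t=p^\top\xi_t-\pi^\top w_t. \tag{2}$$

Let $\Sigma_v=V^\top\Sigma V$ and $\Sigma_0=(U^\top\Sigma^{-1}U)^{-1}=\operatorname{cov}(\xi_t\mid w_t)$. The variance of $\eta_t$ is

$$\sigma^2(\pi)=\sigma_*^2+\|\Sigma_v^{1/2}(\pi-\pi^*)\|^2,\qquad \pi^*=\Sigma_v^{-1}V^\top\Sigma Up,\qquad \sigma_*^2=p^\top\Sigma_0p. \tag{3}$$

No weighting corresponds to $\pi=0$, and oracle weighting to $\pi=\pi^*$.

### 2.3 The attainable noise variance

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma_v$, and let $\pi_j^*$ be the coordinates of $\pi^*$ in a corresponding orthonormal eigenbasis. For an integer $r\ge1$ define

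$$\tau_r^2=\frac1r\sum_{j>r}\lambda_j^2,\qquad \kappa_r=\sigma_*^2+\sum_{j=1}^n(\pi_j^*)^2\,\lambda_j\,\frac{\tau_r^2}{\lambda_j^2+\tau_r^2}. \tag{4}$$

The sequence $\kappa_r$ is nonincreasing, is at most $\sigma^2(0)$, and equals $\sigma_*^2$ for $r\ge n$. Direction $j$ carries the removable variance $(\pi_j^*)^2\lambda_j$. Formula (4) keeps most of that variance when $\lambda_j\ll\tau_r$, and keeps about the fraction $\tau_r^2/\lambda_j^2$ when $\lambda_j\gg\tau_r$.

To define the difficulty of a single covariance matrix, we use its orbit

$$[\Sigma]=\{O\Sigma O^\top:\ O^\top O=I_N,\ OU=U\}.$$

All members of $[\Sigma]$ have the same eigenvalues and the same $\Sigma_u$, $\Sigma_0$ and $\kappa_r$.

**Remark 1.** (Relation to invariance arguments). The gain from correlated equations goes back to Zellner (1962). Cross-sectional rotations are used in panel models by Chamberlain and Moreira (2009). Limits of rotation-invariant or linear prediction rules are studied by Ng (2004), Warmuth and Vishwanathan (2005) and Ayme and Loureiro (2025). Tail sums of squared eigenvalues appear in Bartlett et al. (2020). A limit on predicting $\xi_t$ from $w_t$ does not by itself limit the estimation of $B$, because an estimator of $B$ need not form any prediction. Our proof bounds the information about $B$ directly.

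## 3 Estimation

Let $T_0=\lfloor T/3\rfloor$, and choose an integer $r\ge1$ with $2r+2\le T_0$. If a least squares problem below has several solutions, any of them may be used.

**First step.** Let $\mathcal S=\operatorname{span}(v_0,v_1,\dots,v_{2r+2})$, and let the columns of $Q$ be a basis of $\mathcal S$.

**Second step.** On $T_0<t\le2T_0$, regress $p^\top x_t$ on $(x_{t-1},Q^\top v_{t-1},Q^\top v_t)$. Let $\hat\pi$ be $Q$ times the coefficient of $Q^\top v_t$.

**Third step.** Use $2T_0<t\le3T_0$, and put $z_t=p^\top x_t-\hat\pi^\top v_t$. Let $\hat R$ be the residual sum of squares from regressing $z_t$ on $(x_{t-1},z_{t-1})$. Let $\tilde\beta$ be the slope from regressing the first coordinate of $v_t$ on its lag. Define

$$(\hat b,\hat\beta)=\arg\min_{b',\beta'}\ \sum_t(z_t-b'^\top x_{t-1}-\beta'z_{t-1})^2+\hat R\,(\beta'-\tilde\beta)^2. \tag{5}$$

The penalty guards against collinearity of $z_{t-1}$ with $x_{t-1}$. The procedure estimates neither $\Sigma$ nor a number of factors.

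**Remark 2.** (Relation to random projections). Fan and Liao (2022) build cross-sectional weights from early observations in order to recover a bounded number of factors. We use on the order of $T$ such weights. The first step is then a randomized range finder in the sense of Halko, Martinsson and Tropp (2011), and Lemma A.1 adapts their argument.

## 4 Theoretical Properties

### 4.1 A lower bound for every covariance

Let $K_u=\operatorname{tr}(\Sigma_u)/\|\Sigma_u\|$, which lies in $[1,K]$.

**Theorem 4.1.** (Lower Bound) *Assume $\|B\|+|\beta|\le\rho<1$, $y_0=0$ and $T\ge\max\{6,4K/(1-\rho)^2\}$. For every $\Sigma\succ0$ and every estimator $\tilde b$, there are $\Sigma'\in[\Sigma]$ and $B'$ with $\|B'-B\|\le\sqrt{K/T}$ such that*

$$P_{B',\beta,\Sigma'}\Big\{L(\tilde b,B'^\top p)\ge\frac{1-\rho}{320}\cdot\frac{K_u\,\kappa_{3T}}{T}\Big\}\ge\frac17 .$$

The proof is in Appendix A.1. Its idea is as follows. After averaging over the orbit, the contrasts are informative only through the inner products $w_s^\top w_t$. A change in $B$ is equivalent to a predictable shift of the shocks $\xi_t$. We produce that shift cheaply by moving the $w_t$ as well, and then restore all their inner products by a further movement spread over the spectrum of $\Sigma_v$. The cost of the restoration is proportional to $\tau_{3T}^{-2}$, and balancing the two costs gives (4).

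The estimator in Theorem 4.1 may use $U$, $\beta$ and $[\Sigma]$. The bound therefore also applies when the communities must be learned from an adjacency matrix that is independent of the errors and whose law does not involve $(B,\Sigma)$.

### 4.2 A matching upper bound

**Theorem 4.2.** (Three-Step Estimator) *There are $c$ and $C$, depending only on $\rho$, with the following property. Assume $\|B\|+|\beta|\le\rho<1$, $K^2\le cT$ and $1\le r\le cT$. Then for every $N>K$, every $\Sigma\succ0$ and every $\epsilon\in(0,1)$, the estimator (5) satisfies*

$$P\Big\{L(\hat b,b)>\frac C\epsilon\cdot\frac{K\kappa_r}{T}\Big\}\le\epsilon+\frac{CK}{T}.$$

*Here $y_0$ may be any observed vector independent of $(\varepsilon_t)_{t\ge1}$.*

The proof is in Appendix A.2. For a given loss and parameter set, define the *minimax error* as the infimum of those $\delta$ for which some estimator has loss at most $\delta$ with probability at least $9/10$ throughout the set. Combining Theorem 4.1 with Theorem 4.2, the latter applied with $(1+\rho)/2$ in place of $\rho$, gives the following.

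**Corollary 4.3.** (Local Minimax Error) *Assume $\|B\|+|\beta|\le\rho<1$, $y_0=0$ and $K^2\le cT$. For every $\Sigma\succ0$, the minimax error $\mathcal R$ for the loss $L$ over $\{\|B'-B\|\le\sqrt{K/T}\}\times[\Sigma]$ satisfies*

$$c\,\frac{K_u\,\kappa_{3T}}{T}\ \le\ \mathcal R\ \le\ C\,\frac{K\,\kappa_{\lfloor cT\rfloor}}{T}.$$

We have two comments. First, $K/K_u$ is bounded when $K$ is fixed, and also when $K$ diverges and $\Sigma_u$ is well conditioned. In either case, whatever accuracy is possible on the orbit with $T$ observations is achieved by (5) with a constant multiple of $T$ observations. Second, the constants $c$ and $C$ involve neither $N$ nor $\Sigma$.

## 5 Minimax Rates over Covariance Classes

Fix $K$, an integer $M>K$, and numbers $\alpha>1$ and $\rho\in(0,1)$. Let $C_0$ be sufficiently large in terms of $K$, $M$ and $\alpha$. Constants in this section may depend on all of these. Let $\mathcal C$ be the set of covariance matrices with

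$$\Sigma\succeq I_N,\qquad \operatorname{tr}(\Sigma)\le C_0N,\qquad U^\top\Sigma U\succeq NI_K,\qquad U^\top\Sigma^{-1}U\succeq C_0^{-1}I_K. \tag{6}$$

The first two conditions set a noise floor and bound the average variance. The third makes the community shocks pervasive, and the fourth says that oracle weighting removes them. If $\Sigma$ is known, the third step with $\pi^*$ in place of $\hat\pi$ estimates $B$ with error $O_p\{(NT)^{-1/2}\}$ throughout $\mathcal C$. Any slower rate is thus caused by ignorance of $\Sigma$.

**Theorem 5.1.** (Minimax Rates) *Let $y_0=0$, and let $N$ and $T$ exceed a sufficiently large constant. Over $\|B\|+|\beta|\le\rho$ and each class below, the minimax error for the loss $\|\hat B-B\|_F$ is of order $\{(1+\psi)/(NT)\}^{1/2}$.*

*(a) (Weak Factors). Let $1\le s\le N$. Take all $\Sigma=\Lambda\Lambda^\top+\Sigma_e\in\mathcal C$ with $\Lambda\in\mathbb R^{N\times M}$, $\Lambda^\top\Lambda\succeq sI_M$ and $I\preceq\Sigma_e\preceq C_0I$. Then, uniformly in $s$,*
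$$\psi=\min\{\sqrt{N/T},\ N/(sT)\}.$$

*(b) (Decaying Spectrum). Take all $\Sigma\in\mathcal C$ whose $j$th largest eigenvalue is at most $C_0(1+Nj^{-\alpha})$ for every $j$. Then*
$$\psi=\sqrt{N/T}+NT^{-\alpha}.$$

*(c) (No Structure). Take all $\Sigma\in\mathcal C$. Then $\psi=N/T$.*

*The estimator (5), applied to each row with $r=\lfloor cT\rfloor$, attains all these rates.*

The proof is in Appendix A.3. By part (a), the error $(NT)^{-1/2}$ is attainable exactly when $sT\gtrsim N$. For $N\gg T$, the most harmful factor has strength of order $\sqrt{N/T}$, which is the scale of the spectral detection threshold of Baik, Ben Arous and Péché (2005). It adds only $O\{(NT)^{-1/2}\}$ to the average variance of a node, yet it multiplies the minimax error by a factor of order $(N/T)^{1/4}$.

By part (c), no factor structure is needed for the full gain when $T\gtrsim N$. For every $N\ge T$, the error $T^{-1}$ is still available on $\mathcal C$.

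**Remark 3.** (Stationary initial value). Theorem 5.1 also holds for a stationary sample if $T\ge C\log N$. The upper bounds are covered by Theorem 4.2. For the lower bounds, compare the sample with the last $T+1$ values of a sample of length $2T$ started at zero. Let $\Phi=UBU^\top+\beta I$, and let $\Gamma$ be the stationary covariance. The two Markov chains have initial laws $N(0,\Gamma)$ and $N\{0,\Gamma-\Phi^T\Gamma(\Phi^T)^\top\}$. Since $\Gamma\succeq I$ and $\operatorname{tr}\Gamma\le CN$, Pinsker's inequality bounds their total variation distance by $CN\rho^{2T}$. This is less than $1/7-1/10$, and replacing $T$ by $2T$ changes no rate.

## 6 Summary

In the Gaussian CNAR model with a fixed number of communities, the gain available from weighting is determined by (4), up to a constant factor in the series length. Three least squares steps attain it for every error covariance. On the class (6), the gain is always of diverging order, but for $N\gg T$ a single weak factor can put the oracle rate out of reach.

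Several questions remain. First, our upper bound does not cover covariates, non-Gaussian errors or serially dependent factors, and our classes impose no entrywise bound on the loadings. Second, the loss $L$ gives little weight to directions that large shocks reach only through the dynamics. The Frobenius rates therefore use the third condition in (6), which excludes models with fewer pervasive factors than communities. Last, we have not determined sharp constants, nor the correct dependence on a diverging $K$ when $\Sigma_u$ is ill conditioned.

## References

Armstrong, T. B., M. Weidner and A. Zeleneev (2023). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Avarucci, M. and P. Zaffaroni (2019). Robust nearly-efficient estimation of large panels with factor structures. arXiv:1902.11181.

Ayme, A. and B. Loureiro (2025). Breaking the curse of dimensionality for linear rules: optimal predictors over the ellipsoid. arXiv:2509.21174.

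Bai, J. (2023). Efficiency of QMLE for dynamic panel data models with interactive effects. arXiv:2312.07881.

Bai, J., S. H. Choi and Y. Liao (2021). Feasible generalized least squares for panel data with cross-sectional and serial correlations. *Empirical Economics* 60, 309–326.

Baik, J., G. Ben Arous and S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability* 33, 1643–1697.

Bartlett, P. L., P. M. Long, G. Lugosi and A. Tsigler (2020). Benign overfitting in linear regression. *PNAS* 117, 30063–30070.

Chamberlain, G. and M. J. Moreira (2009). Decision theory applied to a linear panel data model. *Econometrica* 77, 107–133.

Chen, E. Y., J. Fan and X. Zhu (2020). Community network auto-regression for high-dimensional time series. arXiv:2007.05521. Published in *Journal of Econometrics* 235 (2023). Theorem numbers refer to the 2020 version.

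Fan, J. and Y. Liao (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *JASA* 117, 909–924.

Fan, J., Y. Liao and M. Mincheva (2013). Large covariance estimation by thresholding principal orthogonal complements. *JRSS B* 75, 603–680.

Halko, N., P. G. Martinsson and J. A. Tropp (2011). Finding structure with randomness. *SIAM Review* 53, 217–288.

Hayes, A. and K. Levin (2025). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. Preprint.

Ng, A. Y. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *Proceedings of ICML*.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18, no. 82.

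Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 101–112.

Warmuth, M. K. and S. V. N. Vishwanathan (2005). Leaving the span. *Proceedings of COLT*.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *JASA* 57, 348–368.

Zhu, X., R. Pan, G. Li, Y. Liu and H. Wang (2017). Network vector autoregression. *Annals of Statistics* 45, 1096–1123.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

## Appendix A: Proofs

We use two standard Gaussian facts. First, if $Z$ is a standard Gaussian $k\times d$ matrix with $d\ge k$, and $h\ne0$ is fixed, then

$$\|h\|^2/\|Z^+h\|^2\sim\chi^2_{d-k+1}. \tag{A.1}$$

Second, let $Y$ be a vector field in the Gaussian Sobolev space $W^{1,2}$ of a standard Gaussian vector $\gamma$, and put $\delta(Y)=\langle Y,\gamma\rangle-\operatorname{div}Y$. For every $f\in W^{1,2}$,

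$$E\langle\nabla f,Y\rangle=E\{f\,\delta(Y)\},\qquad E\,\delta(Y)^2=E\|Y\|^2+E\operatorname{tr}\{(\nabla Y)^2\}; \tag{A.2}$$

see Nualart (2006, Section 1.3).

### A.1 Proof of Theorem 4.1

Write $\tau=\tau_{3T}$, $\kappa=\kappa_{3T}$ and $\bar\rho=(1+\rho)/2$. Choose $V$ so that $\Sigma_v=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Define

$$H=U^\top\Sigma V\Sigma_v^{-1/2},\qquad F=\tau^2(\tau^2I+\Sigma_v^2)^{-1},\qquad \Psi=\Sigma_0+HFH^\top,\qquad \zeta=\Psi p .$$

We have $H^\top p=\Sigma_v^{1/2}\pi^*$ and $\Psi\preceq\Sigma_0+HH^\top=\Sigma_u$. Hence

$$p^\top\zeta=\kappa,\qquad \|\zeta\|^2\le\kappa\|\Sigma_u\|. \tag{A.3}$$

Let $\bar P_{B'}$ be the average of the laws $P_{B',\beta,O\Sigma O^\top}$, where $O=UU^\top+VRV^\top$ and $R$ is a Haar orthogonal matrix. Steps 1–3 show that

$$\operatorname{TV}(\bar P_{B'},\bar P_{B'+\zeta g^\top})\le\frac12\Big\{\frac{5T\kappa\|\Sigma_u\|\,\|g\|^2}{1-\bar\rho^2}\Big\}^{1/2} \tag{A.4}$$

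whenever $g\in\mathbb R^K$ and both $B'+\beta I$ and $B'+\zeta g^\top+\beta I$ have norm at most $\bar\rho$.

**Step 1. (Reduction to inner products).** Let $X$, $\Xi$ and $W$ have rows $x_t^\top$, $\xi_t^\top$ and $w_t^\top$, for $1\le t\le T$. Since $\beta$ is fixed, the data are equivalent to $(X,W)$. The matrix $O$ commutes with the transition matrix, so replacing $\Sigma$ by $O\Sigma O^\top$ replaces $(X,W)$ in law by $(X,WR^\top)$.

Given $(X,W)$, the law of $WR^\top$ depends only on $S=WW^\top$. It therefore suffices to bound the distance between the two laws of $(X,S)$ under $\Sigma$. Take independent standard Gaussian matrices $G\in\mathbb R^{T\times n}$ and $G_0\in\mathbb R^{T\times K}$, and represent

$$S=G\Sigma_vG^\top,\qquad \Xi=GH^\top+G_0\Sigma_0^{1/2}.$$

For $\vartheta\in[0,1]$, generate $X_\vartheta$ from $\Xi$ with transition matrix $D_\vartheta=B'+\vartheta\zeta g^\top+\beta I$. Let $\varphi$ be smooth and compactly supported with $|\varphi|\le1$, and put $f_\vartheta=\varphi(X_\vartheta,S)$. Its derivatives grow at most polynomially in $(G,G_0)$.

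Let $h\in\mathbb R^T$ have entries $h_t=g^\top x_{t-1}$. Then $\partial_\vartheta x_t=D_\vartheta\,\partial_\vartheta x_{t-1}+h_t\zeta$. Consequently $\partial_\vartheta f_\vartheta=\langle\nabla f_\vartheta,Y\rangle$ for any vector field $Y=(\dot G,\dot G_0)$ along which

$$\dot\Xi=h\zeta^\top,\qquad \dot S=0. \tag{A.5}$$

**Step 2. (Construction of the field).** Put $a=FH^\top p$ and $a_0=\Sigma_0^{1/2}p$. Since $F(I+\tau^{-2}\Sigma_v^2)F=F$,

$$Ha+\Sigma_0^{1/2}a_0=\zeta,\qquad \|a_0\|^2+\|a\|^2+\tau^{-2}\|\Sigma_va\|^2=\kappa. \tag{A.6}$$

If $\tau=0$, then $a=0$. In that case we omit all terms containing $\tau^{-1}$, and the correction $Y_1$ below is zero.

The field $Y_0=(ha^\top,ha_0^\top)$ gives $\dot\Xi=h\zeta^\top$ and $\dot S=hm^\top+mh^\top$, where $m=G\Sigma_va$. We now cancel this change in $S$.

Suppose $\tau>0$, so that $n>3T$. Split the coordinates of $\mathbb R^n$ into consecutive blocks of size $3T$, discarding an incomplete last block. Let $\mu_i=\lambda_{3Ti}$ be the smallest eigenvalue in block $i$. It dominates the next $3T$ eigenvalues, so $\sum_i\mu_i^2\ge\tau^2$. As in the proof of the inequality of Stam (1959), we share the correction among the blocks, with weights

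$$\omega_i=\mu_i^2\Big/\sum_l\mu_l^2,\qquad \sum_i\omega_i=1,\qquad \sum_i\omega_i^2/\mu_i^2\le\tau^{-2}. \tag{A.7}$$

Because $2K+2\le T$, there is $Q_i\in\mathbb R^{n\times2T}$ whose columns are orthonormal, supported on block $i$, and orthogonal to $a$, to $\Sigma_va$, and to the columns of $H^\top$ and $\Sigma_v^{-1}H^\top$. Set

$$Z_i=GQ_i,\qquad q=\sum_i\omega_i\Sigma_v^{-1}Q_iZ_i^+m,\qquad Y_1=(hq^\top,0).$$

Then $Hq=0$, and almost surely $G\Sigma_vq=\sum_i\omega_iZ_iZ_i^+m=m$. Thus $Y=Y_0-Y_1$ satisfies (A.5).

**Step 3. (Cost of the field).** The entry $h_t$ depends only on the rows of $(G,G_0)$ before $t$. So $\operatorname{div}Y_0=0$, and $\delta(Y_0)=\sum_th_t(Ga+G_0a_0)_t$ is a sum of martingale differences. Therefore

$$E\,\delta(Y_0)^2=(\|a\|^2+\|a_0\|^2)\,E\|h\|^2. \tag{A.8}$$

For $Y_1$, let $\mathcal L\subset\mathbb R^n$ be the orthogonal complement of $\Sigma_va$ and the columns of $H^\top$. Condition on $G_0$ and $GP_{\mathcal L}^\perp$, and write $E'$ for the conditional expectation. This fixes $\Xi$, $h$ and $m$. The columns of both $Q_i$ and $\Sigma_v^{-1}Q_i$ lie in $\mathcal L$. Hence each $Z_i$ remains standard Gaussian, and $Y_1$ is a vector field on the space of the remaining variable $GP_{\mathcal L}$. By (A.1), for fixed $h'\in\mathbb R^T$,

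$$E'\|Z_i^+h'\|^2=\frac{\|h'\|^2}{T-1},\qquad E'\|Z_i^+h'\|^4=\frac{\|h'\|^4}{(T-1)(T-3)}. \tag{A.9}$$

The field $Y_1$ belongs to $W^{1,2}$. Indeed, as $\epsilon\downarrow0$ the smooth maps $Z\mapsto Z^\top(ZZ^\top+\epsilon I)^{-1}m$ converge almost everywhere to $Z^+m$, together with their gradients. The maps and their gradients are dominated by a multiple of $\|Z^+\|+\|Z^+\|^2$, which is square integrable by (A.9).

Let $J$ be the $n\times n$ matrix for which $Jd$ is the derivative of $q$ along $\dot G=hd^\top$, with $h$ and $m$ held fixed. Since $Y_1=(hq^\top,0)$, we have $\operatorname{tr}\{(\nabla Y_1)^2\}=\operatorname{tr}(J^2)\le\|J\|_F^2$. Differentiating $Z^+=Z^\top(ZZ^\top)^{-1}$ gives $J=\sum_i\omega_i\Sigma_v^{-1}Q_iJ_iQ_i^\top$, where

$$J_i=\langle Z_i^+h,Z_i^+m\rangle\,(I-Z_i^+Z_i)-(Z_i^+h)(Z_i^+m)^\top .$$

The projection $I-Z_i^+Z_i$ has rank $T$ and annihilates $Z_i^+h$. Hence $\|J_i\|_F^2\le(T+1)\|Z_i^+h\|^2\|Z_i^+m\|^2$. Different blocks have disjoint supports, and $\|\Sigma_v^{-1}Q_i\|\le1/\mu_i$. Using (A.2), (A.7), (A.9) and the Cauchy–Schwarz inequality, we obtain

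$$E'\delta(Y_1)^2\le\sum_i\frac{\omega_i^2}{\mu_i^2}\Big\{\frac1{T-1}+\frac{T+1}{(T-1)(T-3)}\Big\}\|h\|^2\|m\|^2\le\frac{2\|h\|^2\|m\|^2}{(T-3)\tau^2}.$$

Now $E\|m\|^2=T\|\Sigma_va\|^2$ and $2T/(T-3)\le4$. It follows that

$$E|\delta(Y_1)|\le2\tau^{-1}\|\Sigma_va\|\,(E\|h\|^2)^{1/2}.$$

Together with (A.2), (A.6) and (A.8), this yields

$$|\partial_\vartheta Ef_\vartheta|\le\Big\{(\|a\|^2+\|a_0\|^2)^{1/2}+2\tau^{-1}\|\Sigma_va\|\Big\}(E\|h\|^2)^{1/2}\le(5\kappa\,E\|h\|^2)^{1/2}.$$

Since $\|D_\vartheta\|\le\bar\rho$, we have $E\|h\|^2\le T\|\Sigma_u\|\|g\|^2/(1-\bar\rho^2)$. Integrating over $\vartheta$ and taking the supremum over $\varphi$ proves (A.4).

**Step 4. (Assouad's argument).** Let $g_1,\dots,g_K$ be orthonormal eigenvectors of $\Sigma_u$, with eigenvalues $\nu_1,\dots,\nu_K$. For $\iota\in\{0,1\}^K$ put

$$B_\iota=B+\epsilon\,\zeta\sum_j\iota_jg_j^\top,\qquad \epsilon^2=\frac{1-\bar\rho^2}{5T\kappa\|\Sigma_u\|}.$$

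By (A.3), $\|B_\iota-B\|\le\sqrt{K/T}\le(1-\rho)/2$ and $B_\iota^\top p=b+\epsilon\kappa\sum_j\iota_jg_j$. By (A.4), neighbouring vertices give mixtures at total variation distance at most $1/2$.

Draw $\iota$ uniformly and the data from $\bar P_{B_\iota}$. Let $\tilde\iota_j$ be the point of $\{0,1\}$ nearest to $g_j^\top(\tilde b-b)/(\epsilon\kappa)$. Each $\tilde\iota_j$ is wrong with probability at least $1/4$. So $\mathcal H=\sum_j\nu_j1\{\tilde\iota_j\ne\iota_j\}$ has mean at least $\operatorname{tr}(\Sigma_u)/4$. As $\mathcal H\le\operatorname{tr}(\Sigma_u)$, the event $\mathcal H\ge\operatorname{tr}(\Sigma_u)/8$ has probability at least $1/7$. On this event,

$$L(\tilde b,B_\iota^\top p)\ge\frac{\epsilon^2\kappa^2}4\,\mathcal H\ge\frac{1-\bar\rho^2}{160}\cdot\frac{K_u\kappa}T\ge\frac{1-\rho}{320}\cdot\frac{K_u\kappa}T .$$

Some pair $(\iota,O)$ gives at least the average probability, which proves the theorem. ∎

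### A.2 Proof of Theorem 4.2

We first set up notation for a block $t_0<t\le t_0+T_0$, conditionally on the past up to $t_0$. Let $y_t^\circ$ follow (1) with the same errors, started from an independent draw $y^\circ_{t_0}$ from the stationary law.

A *functional* $f$ is a pair $(a',a'')$ of vectors in $\mathbb R^N$. It defines the series $f_t=a'^\top y_t+a''^\top y_{t-1}$ and its stationary version $f_t^\circ$. Let $\mathbf f,\mathbf f^\circ\in\mathbb R^{T_0}$ collect their values on the block. Define the norm $|f|$ by $|f|^2=\operatorname{var}(f_t^\circ)$, computed with the coefficients held fixed.

The transition matrix is annihilated by the polynomial $(z-\beta)\det(zI-B-\beta I)$. Hence $y_t-y_t^\circ$ obeys a scalar linear recurrence of order $K+1$. There is thus a fixed subspace $\mathcal T\subset\mathbb R^{T_0}$ such that

$$\dim\mathcal T\le K+1,\qquad \mathbf f-\mathbf f^\circ\in\mathcal T\ \text{ for every }f. \tag{A.10}$$

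The lemmas used below are proved in Appendix A.4.

**Step 1. (The span).** Let $\pi_{\mathcal S}$ minimize $\sigma^2(\pi)$ over $\mathcal S$. Lemma A.1 gives $E\sigma^2(\pi_{\mathcal S})\le2\kappa_r$.

**Step 2. (The weights).** Take $t_0=T_0$. Let $\mathcal S_2=\{\pi\in\mathcal S:\operatorname{cov}(\xi_t,\pi^\top w_t)=0\}$. Let $\mathcal S_1$ be its $\Sigma_v$-orthogonal complement in $\mathcal S$, so that $\dim\mathcal S_1\le K$. Define two spaces of functionals:

- $\mathcal V_1$ is spanned by the coordinates of $x_{t-1}$ and by $\pi^\top v_{t-1}$ and $\pi^\top v_t$ for $\pi\in\mathcal S_1$;
- $\mathcal V_2$ is spanned by $\pi^\top v_{t-1}$ and $\pi^\top v_t$ for $\pi\in\mathcal S_2$.

Their dimensions are at most $3K$ and $4r+6$. Their stationary versions are independent, being filters of independent Gaussian noises.

Apply Lemma A.2 to $(\mathcal V_1,\mathcal T)$ and to $(\mathcal V_2,\mathcal T)$. Conditionally on the stationary series of $\mathcal V_1$, apply it also to $(\mathcal V_2,\mathcal T')$, where $\mathcal T'=\mathcal T+\{\mathbf f_1^\circ:f_1\in\mathcal V_1\}$. The conditions of the lemma hold because $K^2\le cT$ and $r\le cT$. We obtain an event $\mathcal E_2$, of probability at least $1-Ce^{-cT/K}$, on which every $f=f_1+f_2\in\mathcal V_1+\mathcal V_2$ satisfies

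$$\sqrt{T_0/2}\,|f_2|\le\|P_{\mathcal T'}^\perp\mathbf f_2^\circ\|=\|P_{\mathcal T'}^\perp\mathbf f\|\le\|\mathbf f\|,$$

$$\sqrt{T_0/2}\,|f_1|\le\|P_{\mathcal T}^\perp\mathbf f_1^\circ\|\le\|\mathbf f\|+\|P_{\mathcal T}^\perp\mathbf f_2^\circ\|\le(1+\sqrt3)\|\mathbf f\|.$$

Since $|f|^2=|f_1|^2+|f_2|^2$, it follows that $T_0|f|^2\le17\|\mathbf f\|^2$.

With $u_t=p^\top\xi_t-\pi_{\mathcal S}^\top w_t$, the second-step regression is

$$p^\top x_t=(b+\beta p)^\top x_{t-1}-\beta\pi_{\mathcal S}^\top v_{t-1}+\pi_{\mathcal S}^\top v_t+u_t .$$

Let $f$ be the fitted functional minus this one. Then $\mathbf f$ is an orthogonal projection of $\mathbf u=(u_t)$, so $\|\mathbf f\|\le\|\mathbf u\|$. Also, $f_t^\circ$ equals $(\hat\pi-\pi_{\mathcal S})^\top w_t$ plus a linear function of $y^\circ_{t-1}$. By (3) and Pythagoras' theorem, on $\mathcal E_2$,

$$\sigma^2(\hat\pi)-\sigma^2(\pi_{\mathcal S})=\|\Sigma_v^{1/2}(\hat\pi-\pi_{\mathcal S})\|^2\le|f|^2\le17\|\mathbf u\|^2/T_0 .$$

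The conditional mean of $\|\mathbf u\|^2$ is $T_0\sigma^2(\pi_{\mathcal S})$. Therefore

$$E\{\sigma^2(\hat\pi)1_{\mathcal E_2}\}\le36\kappa_r. \tag{A.11}$$

**Step 3. (The coefficients).** Take $t_0=2T_0$, condition on everything used so far, and write $\hat\sigma^2=\sigma^2(\hat\pi)$. Equation (2) holds with independent $N(0,\hat\sigma^2)$ errors $\boldsymbol\eta=(\eta_t)$. Let $P$ project on the span of its regressors, so that $\hat R=\|\boldsymbol\eta\|^2-\|P\boldsymbol\eta\|^2$.

Apply Lemma A.3 to this regression and to the one defining $\tilde\beta$. Let $\mathcal E_3$ be the intersection of the two resulting events with

$$T_0\hat\sigma^2/2\le\|\boldsymbol\eta\|^2\le2T_0\hat\sigma^2,\qquad \|P\boldsymbol\eta\|^2\le T_0\hat\sigma^2/4 .$$

Chi-square concentration and Markov's inequality show that $\mathcal E_3$ fails with conditional probability at most $CK/T$. On $\mathcal E_3$ we have $T_0\hat\sigma^2/4\le\hat R\le2T_0\hat\sigma^2$. The stationary variance of a coordinate of $v_t$ is at least its innovation variance. So Lemma A.3 gives, conditionally,

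$$E\{\|P\boldsymbol\eta\|^21_{\mathcal E_3}\}\le CK\hat\sigma^2,\qquad E\{(\tilde\beta-\beta)^21_{\mathcal E_3}\}\le CK/T_0. \tag{A.12}$$

Put $\Delta_b=\hat b-b$, $\Delta_\beta=\hat\beta-\beta$ and $f_t=\Delta_b^\top x_{t-1}+\Delta_\beta z_{t-1}$. The normal equations of (5) imply

$$\|\mathbf f\|^2+\hat R\Delta_\beta^2=\langle P\boldsymbol\eta,\mathbf f\rangle+\hat R\Delta_\beta(\tilde\beta-\beta).$$

By the Cauchy–Schwarz inequality, the left side is at most $\mathcal D=\|P\boldsymbol\eta\|^2+\hat R(\tilde\beta-\beta)^2$.

The most recent shock in $f_t^\circ$ is $\Delta_b^\top\xi_{t-1}+\Delta_\beta\eta_{t-1}$, so its variance is at most $|f|^2$. Hence, on $\mathcal E_3$,

$$L(\hat b,b)\le2|f|^2+2\Delta_\beta^2\hat\sigma^2\le\frac{4\|\mathbf f\|^2+8\hat R\Delta_\beta^2}{T_0}\le\frac{8\mathcal D}{T_0}.$$

Now (A.11) and (A.12) yield $E\{L(\hat b,b)1_{\mathcal E_2\cap\mathcal E_3}\}\le CK\kappa_r/T$. Markov's inequality finishes the proof. ∎

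Step 3 applies to any weights fixed before the last block. With $\pi^*$ it gives the bound with $\sigma_*^2$ in place of $\kappa_r$, which is the oracle statement in Section 5.

### A.3 Proof of Theorem 5.1

**Step 1. (Upper bounds).** On $\mathcal C$ we have $\|\hat b-b\|^2\le L(\hat b,b)/N$. By Theorem 4.2 and a union bound over the $K$ rows, it suffices to show that $\kappa_r\lesssim1+\psi$ for $r=\lfloor cT\rfloor$. Condition (6) gives $1+\|\pi^*\|^2\le\sigma^2(\pi^*)=\sigma_*^2\le C_0$. Hence

$$\kappa_r\le C_0\Big\{1+\max_j\min(\lambda_j,\tau_r^2/\lambda_j)\Big\}\le C_0(1+\tau_r). \tag{A.13}$$

In case (c), $\lambda_j\le\operatorname{tr}(\Sigma)/r$ for $j>r$, so $\tau_r\le C_0N/r$. In case (b), eigenvalue interlacing gives $\tau_r^2\lesssim N/r+N^2r^{-2\alpha}$.

In case (a), $\lambda_j\le C_0$ for $j>M$, so $\tau_r^2\lesssim N/T$. By (A.13) it remains to show that $\lambda_M\gtrsim s$. Put $\Pi=U^\top\Sigma V\Sigma_v^{-1}$ and $W_*=U-V\Pi^\top$. Then $W_*^\top\Sigma W_*=\Sigma_0\preceq C_0I$, which implies $\|\Pi\|^2\le C_0$ and $\|W_*^\top\Lambda\|^2\le C_0$. Since $U^\top\Lambda=W_*^\top\Lambda+\Pi V^\top\Lambda$, every unit vector $a\in\mathbb R^M$ satisfies

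$$s\le\|U^\top\Lambda a\|^2+\|V^\top\Lambda a\|^2\le(2C_0+1)(1+\|V^\top\Lambda a\|^2).$$

As $\Sigma_v\succeq I+V^\top\Lambda\Lambda^\top V$, we get $\lambda_M\ge s/(2C_0+1)$.

**Step 2. (Hard covariances).** Let $U_j$ and $V_j$ be the columns of $U$ and $V$. Define

$$\Sigma=I+N\sum_{j\le K}(U_j+V_j)(U_j+V_j)^\top+\theta\,(U_1+V_{K+1})(U_1+V_{K+1})^\top+\sum_{j=K+2}^nd_jV_jV_j^\top,$$

with the following choices.

| Case | $\theta$ | $d_j$ |
|---|---|---|
| (a) | $\max(s,\sqrt{N/T})$ | $N\,1\{j\le M\}$ |
| (b) | $\max(1,\psi)$ | $Nj^{-\alpha}$ |
| (c) | $\max(1,\psi)$ | $(N/T)\,1\{j\le7T\}$ |

In each case $1\le\theta\le2N$, and the first three conditions of (6) hold for large $C_0$. For the fourth, let $W_0$ have first column $U_1-V_1-V_{K+1}$ and remaining columns $U_j-V_j$, $2\le j\le K$. These columns are orthogonal to every loading vector in $\Sigma$. Since $W_0^\top U=I$, we obtain $\Sigma_0\preceq W_0^\top\Sigma W_0=W_0^\top W_0\preceq3I$.

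In case (a) there are $M$ factors, and $\Lambda^\top\Lambda\succeq\Lambda^\top VV^\top\Lambda\succeq sI$. In case (b), Weyl's inequality bounds the $j$th eigenvalue of $\Sigma$ by $1+Nj^{-\alpha}$ for $j>K+1$, while $\|\Sigma\|\le8N$. Thus each $\Sigma$ lies in its class. So does its orbit, because the classes are invariant under the rotations that fix $U$.

**Step 3. (Lower bounds).** Apply Theorem 4.1 with $B=0$, $\beta=0$ and $p=e_1$. For large $T$ its alternatives satisfy $\|B'\|\le\rho$. The squared Frobenius loss is at least $L/(C_0N)$, so it suffices to show that $\kappa_{3T}\gtrsim1+\psi$.

We always have $\kappa_{3T}\ge\sigma_*^2\ge1$. This settles the case $N<8T$, in which $\psi$ is bounded.

Let $N\ge8T$ and $T>K$. The matrix $\Sigma_v$ is diagonal. Its $(K+1)$th diagonal entry is $1+\theta$, and the corresponding coordinate of $\pi^*$ is $\theta/(1+\theta)\ge1/2$. That single term of (4) gives

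$$\kappa_{3T}\ge1+\tfrac1{16}\min(\theta,\tau_{3T}^2/\theta). \tag{A.14}$$

Every $\lambda_j$ is at least one, so $\tau_{3T}^2\ge(n-3T)/(3T)\ge N/(6T)$. In case (a), $\theta\ge\psi=N/(T\theta)$, and (A.14) gives the claim.

We also have $\tau_{3T}\ge\lambda_{6T}\ge d_{7T}$, which equals $N(7T)^{-\alpha}$ in case (b) and $N/T$ in case (c). In both cases, therefore, $\tau_{3T}\gtrsim\psi=\theta$, and (A.14) again gives the claim. ∎

### A.4 Technical Lemmas

Lemma A.1 controls the span of the first step. Lemmas A.2 and A.3 control regressions on a block without any condition on $\Sigma$. They use the notation of Appendix A.2.

**Lemma A.1.** *We have $E\min_{\pi\in\mathcal S}\sigma^2(\pi)\le2\kappa_r$.*

*Proof.* Let $k=2r+2$, and work in the eigenbasis of $\Sigma_v$. The space $\mathcal S$ contains $w_t=v_t-\beta v_{t-1}$ for $1\le t\le k$. So $\Sigma_v^{1/2}\mathcal S$ contains the range of $\Sigma_vZ$, where $Z$ is a standard Gaussian $n\times k$ matrix. Let $P$ project on this range. By (3), the minimum is at most $\sigma_*^2+\|(I-P)\Sigma_v^{1/2}\pi^*\|^2$. Changing the sign of a row of $Z$ preserves its law, so $E(I-P)$ is diagonal.

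Fix $j$, and let $\mathcal J=\{j\}\cup\{1,\dots,\min(r,n)\}$. Let $Z_{\mathcal J}$ consist of the rows indexed by $\mathcal J$, and put $a=Z_{\mathcal J}^+e_j/\lambda_j$. The vector $\Sigma_vZa-e_j$ vanishes on $\mathcal J$, and the other rows of $Z$ are independent of $a$. By (A.1),

$$E(I-P)_{jj}\le E\|\Sigma_vZa-e_j\|^2=\frac{\sum_{i\notin\mathcal J}\lambda_i^2}{(k-|\mathcal J|-1)\lambda_j^2}\le\frac{\tau_r^2}{\lambda_j^2}.$$

Thus $E(I-P)_{jj}\le\min(1,\tau_r^2/\lambda_j^2)\le2\tau_r^2/(\lambda_j^2+\tau_r^2)$. Summing against $\lambda_j(\pi_j^*)^2$ gives the result. ∎

**Lemma A.2.** *Let $\mathcal V$ be a fixed space of functionals, and let $\mathcal T'$ be a fixed subspace of $\mathbb R^{T_0}$. Put $\ell=2$ if the functionals involve only $v_t$ and $v_{t-1}$, and $\ell=K+2$ otherwise. If $T_0\ge C\ell(\dim\mathcal V+\dim\mathcal T')$, then with probability at least $1-2e^{-cT_0/\ell}$,*

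$$\tfrac12T_0|f|^2\le\|P_{\mathcal T'}^\perp\mathbf f^\circ\|^2\le\tfrac32T_0|f|^2\qquad\text{for all }f\in\mathcal V .$$

*Proof.* With $\Phi=UBU^\top+\beta I$, the transfer function of $f^\circ$ is $(a'+za'')^\top(I-z\Phi)^{-1}\Sigma^{1/2}$. Each of its coordinates is a polynomial of degree less than $\ell$ divided by $\prod_{j\le\ell}(1-\varrho_jz)$. Here the $\varrho_j$ are $0$, $\beta$ and, when $\ell=K+2$, the eigenvalues of $B+\beta I$. All have modulus at most $\rho$.

On the unit circle, this space of rational functions has the orthonormal Takenaka–Malmquist basis

$$\phi_j(z)=\frac{\sqrt{1-|\varrho_j|^2}}{1-\varrho_jz}\prod_{i<j}\frac{z-\bar\varrho_i}{1-\varrho_iz},\qquad |\phi_j(z)|^2\le\frac{1+\rho}{1-\rho}.$$

By the Cauchy–Schwarz inequality, the spectral density of $f^\circ$ is at most $C\ell$ times its average. So for $|f|=1$, the covariance matrix of $\mathbf f^\circ$ has trace $T_0$ and norm at most $C\ell$.

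It follows that $\|P_{\mathcal T'}^\perp\mathbf f^\circ\|^2$ has mean between $T_0-C\ell\dim\mathcal T'\ge7T_0/8$ and $T_0$. It is a Gaussian quadratic form whose matrix has norm at most $C\ell$ and squared Frobenius norm at most $C\ell T_0$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), it is within $T_0/4$ of $T_0$ except with probability $2e^{-cT_0/\ell}$.

Take a union bound over a $1/4$-net of the unit sphere of $\mathcal V$, with at most $9^{\dim\mathcal V}$ points. The norm of a quadratic form is at most twice its largest absolute value on such a net. This proves the lemma. ∎

**Lemma A.3.** *Let $T_0\ge CK^2$, and let $\mathcal V$ be a fixed space of functionals of $y_{t-1}$ alone, with $\dim\mathcal V\le K+1$. Let $\eta_t$ be a fixed linear function of $\varepsilon_t$ with variance $\sigma^2$, and let $P$ project on $\{\mathbf f:f\in\mathcal V\}$. There is an event $\mathcal E$, of probability at least $1-4e^{-cT_0/K}$, on which $T_0|f|^2\le2\|\mathbf f\|^2$ for all $f\in\mathcal V$, and*

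$$E\{\|P\boldsymbol\eta\|^21_{\mathcal E}\}\le11(K+1)\sigma^2 .$$

*Proof.* Let $\mathcal E$ be the event on which the conclusion of Lemma A.2 holds both for $\mathcal T'=\mathcal T$ and for $\mathcal T'=\{0\}$. The first claim follows from (A.10).

Let the columns of $\mathbf X$ be the vectors $\mathbf f^\circ$ for an orthonormal basis of $\mathcal V$. By (A.10), the range of $P$ lies in the orthogonal sum of $\mathcal T$ and the range of $P_{\mathcal T}^\perp\mathbf X$. On $\mathcal E$ we have $\mathbf X^\top P_{\mathcal T}^\perp\mathbf X\succeq(T_0/2)I$ and $\|\mathbf X\|^2\le3T_0/2$. Therefore

$$\|P\boldsymbol\eta\|^2\le\|P_{\mathcal T}\boldsymbol\eta\|^2+\frac2{T_0}\|\mathbf X^\top P_{\mathcal T}^\perp\boldsymbol\eta\|^2\le7\|P_{\mathcal T}\boldsymbol\eta\|^2+\frac4{T_0}\|\mathbf X^\top\boldsymbol\eta\|^2 .$$

The subspace $\mathcal T$ is fixed, so $E\|P_{\mathcal T}\boldsymbol\eta\|^2\le(K+1)\sigma^2$. The vector $\mathbf X^\top\boldsymbol\eta$ is a sum of martingale differences, so $E\|\mathbf X^\top\boldsymbol\eta\|^2=T_0\sigma^2\dim\mathcal V$. Adding the two bounds proves the lemma. ∎
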